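\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\AD}{\emph{ApproxDist}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\comp}{\mathcal{O}}

\begin{document}

\title{Approximating Distances Between Sensitive Groups: A Short Proof of a Corrected Guarantee for ApproxDist}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrimination within a classifier can be assessed through distances between the groups that a sensitive attribute defines. Bian, Luo, and Xu estimate these distances with \AD{}, which sorts $n$ points of $\mathbb{R}^{k+1}$ along random lines and compares each point with a window of neighbours. By their main theorem, windows slightly larger than $n^{1/(k+1)}$ should suffice for evenly distributed data. We show that this theorem cannot be proved at its stated strength. Read literally, its density hypothesis is never met. Read as in its proof, the theorem is false for every $k\geqslant2$, even on uniform random samples. We then give a short proof of a corrected theorem: for evenly distributed data of bounded scaled density, windows of order $n^{k/(k+1)}$ give the exact maximal and average distances. The proof is a single comparison of volumes, and a brief Fourier argument covers datasets of any shape. A grid shows that this order is necessary for any fixed approximation ratio and number of repetitions.
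\end{abstract}

\begin{IEEEkeywords}
Fairness, Hausdorff distance, random projection, nearest neighbours
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{uditing} a machine learning model for discrimination requires a measure that can be computed reliably on large datasets. The harmonic fairness measure via manifolds \cite{BL,BLX} splits the instances into groups by a sensitive attribute (SA) and records how far each instance lies from the other groups. Exhaustive evaluation takes quadratic time, so Bian, Luo, and Xu \cite{BLX} use a randomised estimate, \AD{}. Its theoretical support is \cite[Proposition~2]{BLX}, a lower bound on the probability that the estimate is within a factor $\alpha$ of the true distance.

In this paper, we seek the simplest proof of such a guarantee. \emph{We do not prove the proposition as stated, because it is false.} We correct it instead, using one observation: \AD{} can miss a nearest neighbour only if some thin slab contains many data points. Our contribution has three parts:
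\begin{itemize}
\item We prove a corrected guarantee (Proposition~\ref{prop:main}). It treats all instances at once and gives exact values of both the maximal and the average distance. The proof uses no lemma from \cite{BL,BLX}.
\item We show that on uniform random samples the claimed success probability can tend to one while the true one tends to zero (Proposition~\ref{prop:iid}).
\item We show that the corrected window size has the best possible order in $n$ (Proposition~\ref{prop:grid}).
\end{itemize}

\section{Related Work}

This section reviews earlier analyses of search by random projection, and then the estimates for marginals from which we borrow.

\subsection{Searching along random lines}
\AD{} originates with Bian and Luo \cite{BL}, and \cite[Proposition~2]{BLX} adapts their analysis to multi-valued SAs. We know of no other proof or correction of it. The argument in \cite{BLX} fixes one query point and sums, over the distant points, the probability that each overtakes the nearest neighbour after projection. Estimates of this kind go back to Kleinberg \cite{Kl} and were sharpened by Dasgupta and Sinha \cite{DS}.

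The closest result to ours is due to Li and Malik \cite{LM}. They also search sorted projections, and they need about $n^{1-1/d'}$ candidates in intrinsic dimension $d'$. Our exponent is thus already familiar as an upper bound for a single query. \AD{} asks for more, since one direction must serve all $n$ queries together.

\subsection{Marginals of bounded densities}
Falconer \cite{Fa} used the Fourier transform to bound all parallel sections of a set in a typical direction; Guth \cite[Section~6]{Gu} gives a short account. Related estimates are due to Oberlin and Stein \cite{OS} and to Dann, Paouris, and Pivovarov \cite{DPP}.

Our proof of Proposition~\ref{prop:main}(ii) is Falconer's argument, applied to a smoothed dataset and combined with an interval bound in the manner of Esseen \cite{Es}. Part~(i) is a standard packing argument, and Proposition~\ref{prop:grid} uses Dirichlet's device of subtracting points that share a pigeonhole. We claim only the application of these tools to \AD{}.

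\section{Methodology}

This section describes the algorithm and the claim made for it, and then proves the corrected guarantee. We use the following notation:
\begin{itemize}
\item The dataset $S$ consists of $\bv_1,\dots,\bv_n\in\mathbb{R}^{k+1}$, counted with multiplicity. Each vector lists a label (or prediction) and $k\geqslant1$ non-sensitive features.
\item An SA partitions $S$ into at least two non-empty groups. Two points are \emph{foreign} to each other if their groups differ.
\item Balls are closed and Euclidean, and $V_j$ is the volume of the unit ball in $\mathbb{R}^j$.
\item A \emph{slab} of width $s$ normal to a unit vector $\bw$ is a set $\{\bz \mid c\leqslant\langle\bw,\bz\rangle\leqslant c+s\}$.
\end{itemize}

\subsection{Distances between sets and their approximation}
Let $r_i$ be the distance from $\bv_i$ to its nearest foreign point. The \emph{maximal} and \emph{average} distances are
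\begin{equation}
d=\max_i r_i\,,\qquad d^{\mathrm{avg}}=\frac1n\sum_i r_i\,.
\end{equation}
For two groups, $d$ is their Hausdorff distance. We assume $d>0$, as the density hypothesis below requires.

Given a direction $\bw$, \AD{} sorts $S$ by the projections $\langle\bw,\bv_i\rangle$. For each \emph{anchor} $\bv_i$, it examines the next $m_2$ foreign points on each side, or all of them if there are fewer. Let $\hat r_i(\bw)$ be the least distance from $\bv_i$ to an examined point. The algorithm performs $m_1$ independent rounds, each with two orthogonal directions, and returns
\begin{equation}
\hat d=\min_{\bw}\max_i\hat r_i(\bw)\,,\quad
\hat d^{\mathrm{avg}}=\min_{\bw}\frac1n\sum_i\hat r_i(\bw)\,,
\end{equation}
where $\bw$ ranges over the $2m_1$ directions. In \cite{BLX} these come from orthonormalising a Gaussian matrix. Each is therefore uniform on the unit sphere, up to a sign that plays no role.

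Call $\bw$ \emph{exact} if $\hat r_i(\bw)=r_i$ for all $i$. Since $\hat r_i\geqslant r_i$ always, one exact direction makes both outputs exact.

\subsection{The claimed guarantee and its hypothesis}
Proposition~2 of \cite{BLX} concerns a randomly drawn, evenly distributed dataset of scaled density $\mu$. It asserts that
\begin{equation}\label{eq:claim}
\PP(\hat d\leqslant\alpha d)\geqslant1-\beta^{m_1},\qquad
\beta=\frac{\pi\mu\,(R-\alpha)}{m_2V_{k+1}}\,,
\end{equation}
where $R=(1+n/\mu)^{1/(k+1)}$.

There, $\mu/(V_{k+1}d^{k+1})$ is defined as a limit superior of $\#(\mathbf{B}\cap S)/\mathrm{Vol}(\mathbf{B})$ over balls $\mathbf{B}$, and $\mu$ must be a positive real number. For a finite set, this limit is infinite as the radii shrink and zero as they grow, so the literal statement is vacuous. The proof in \cite{BLX} uses $\mu$ to bound the density at scales $d$ and above, which corresponds to
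\begin{equation}\label{eq:mustar}
\mu_*=\sup_{r\geqslant d}\ \sup_{\mathbf{B}\text{ of radius }r}\Big(\frac dr\Big)^{k+1}\#(\mathbf{B}\cap S)\,.
\end{equation}
Our counterexamples use this value. Our positive results need only the following condition, which $\mu=\mu_*$ satisfies:
\begin{equation}\label{eq:density}
\#(\mathbf{B}\cap S)\leqslant\mu\quad\text{for every ball $\mathbf{B}$ of radius $d$}.
\end{equation}

The phrase `evenly distributed' is not defined in \cite{BLX}. The proof there reduces to data filling a ball of radius about $Rd$, with its centre removed. We treat both data confined to a ball and data of arbitrary shape.

\subsection{Effectiveness analysis of \AD}

Rescaling the data changes neither the sorted orders nor $\mu$, so we take $d=1$ in the proofs of this subsection. Spread mass $1/n$ uniformly over the unit ball around each data point. This gives a probability density $p$, and Eq.~\eqref{eq:density} says that
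\begin{equation}\label{eq:p}
p(\bz)=\frac{\#\{i \mid \|\bv_i-\bz\|\leqslant1\}}{nV_{k+1}}\leqslant\frac{\mu}{nV_{k+1}}\,.
\end{equation}
The following lemma disposes of the anchors and the groups.

\begin{lemma}\label{lem:slab}
If $\bw$ is not exact, then some slab $W$ of width $3$ normal to $\bw$ satisfies $\int_Wp>m_2/n$.
\end{lemma}
\begin{proof}
Some anchor fails to examine a nearest foreign point, so at least $m_2$ other points project between these two. The two are at distance at most $1$. Hence more than $m_2$ points lie in a slab of width $1$ normal to $\bw$, and their unit balls lie in a slab of width $3$.
\end{proof}

Our main result follows by bounding the mass of a slab in two ways. Part~(i) is the direct replacement for Eq.~\eqref{eq:claim}: when $\rho=R$, it changes $\pi(R-\alpha)$ into $3V_k(R+1)^k$. Part~(ii) assumes nothing about the shape of $S$.

\begin{proposition}\label{prop:main}
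Suppose that $S$ satisfies Eq.~\eqref{eq:density}. Let $E$ be the event that $\hat d=d$ and $\hat d^{\mathrm{avg}}=d^{\mathrm{avg}}$.
\begin{enumerate}[label=(\roman*)]
\item If $S$ lies in a ball of radius $\rho d$, then
\begin{equation}\label{eq:main1}
\PP(E)\geqslant1-\Big(\frac{M}{m_2}\Big)^{m_1},\quad
M=\frac{3V_k\,\mu\,(\rho+1)^k}{V_{k+1}}\,.
\end{equation}
Indeed, every direction is exact when $m_2\geqslant M$.
\item Let $\Lambda=1$ if $k\geqslant2$, and $\Lambda=\ln(20n)$ if $k=1$. For $S$ of any shape,
\begin{equation}\label{eq:main2}
\PP(E)\geqslant1-(\Lambda q^{k+1})^{m_1},
\end{equation}
where $q=3(k+1)\,\mu^{\frac1{k+1}}n^{\frac k{k+1}}/m_2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The density $p$ vanishes outside a ball of radius $\rho+1$. A slab of width $3$ meets this ball in volume at most $3V_k(\rho+1)^k$, so by Eq.~\eqref{eq:p} its mass is at most $M/n$. If $m_2\geqslant M$, Lemma~\ref{lem:slab} shows that every direction is exact. Otherwise the bound in Eq.~\eqref{eq:main1} is negative.

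(ii) We may assume $m_2<n$, since otherwise all foreign points are examined. Put $T=m_2/(12n)$ and
\[
F(\bm\xi)=\int p(\bz)\,e^{-2\pi\mathrm{i}\langle\bm\xi,\bz\rangle}\,\mathrm{d}\bz\,.
\]
The function $|F|$ is even and at most $1$. The marginal of $p$ along $\bw$ is bounded and compactly supported, with Fourier transform $t\mapsto F(t\bw)$. The transform of the indicator of an interval of length $3$ has modulus at most $3\min(1,1/|t|)$. So if $\bw$ is not exact, Lemma~\ref{lem:slab} and Parseval's identity give
\[
12T<\int_Wp\leqslant6\int_0^\infty|F(t\bw)|\min(1,1/t)\,\mathrm{d}t\,.
\]
The range $t\leqslant T$ contributes at most $T$ to the last integral, so the range $t>T$ contributes more than $T$. Write $H(\bw)=\int_0^\infty|F(t\bw)|^2t^k\,\mathrm{d}t$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
T^2<H(\bw)\int_T^\infty\frac{\min(1,t^{-2})}{t^k}\,\mathrm{d}t
\leqslant H(\bw)\,\Lambda T^{1-k}.
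\end{equation}
(For $k=1$ the integral equals $\ln(1/T)+\frac12\leqslant\ln(20n)$.)

On the other hand, polar coordinates, Plancherel's theorem, and Eq.~\eqref{eq:p} give, for a uniform direction,
\[
\mathbb{E}\,H(\bw)=\frac{\int p^2}{(k+1)V_{k+1}}
\leqslant\frac{\mu}{nV_{k+1}^2}
\leqslant\frac\mu n\Big(\frac{k+1}4\Big)^{k+1}.
\]
The last step holds because the unit ball contains a cube of side $2/\sqrt{k+1}$. By Eq.~\eqref{eq:cs} and Markov's inequality, $\bw$ fails to be exact with probability at most
\[
\Lambda\,\frac\mu n\Big(\frac{k+1}{4T}\Big)^{k+1}=\Lambda q^{k+1}.
\]
The first directions of the $m_1$ rounds are independent, which proves Eq.~\eqref{eq:main2}.
\end{proof}

\textbf{Remarks.}
\begin{enumerate}[label=(\arabic*)]
\item On $E$ we have $\hat d\leqslant\alpha d$ for every $\alpha\geqslant1$. Part~(ii) therefore proves Eq.~\eqref{eq:claim} unchanged whenever $1\leqslant\alpha<R$ and $\Lambda q^{k+1}\leqslant\beta$.
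\item Let $k=1$, $\rho=R$, and $1\leqslant\alpha\leqslant R/2$. Then $R+1\leqslant3(R-\alpha)$, so $M/m_2<6\beta$. In this case part~(i) gives Eq.~\eqref{eq:claim} with $6\beta$ in place of $\beta$.
\item For several SAs, the algorithm \emph{ExtendDist} of \cite{BLX} calls \AD{} once per attribute. Its failure probability is at most the sum of those of the calls.
\end{enumerate}

The proposition also gives a rule for the hyperparameters. For $k\geqslant2$, the choice
\begin{equation}\label{eq:choice}
m_2=\Big\lceil6(k+1)\,\mu^{\frac1{k+1}}n^{\frac k{k+1}}\Big\rceil
\end{equation}
makes the failure probability at most $2^{-(k+1)m_1}$. For fixed $k$, $\mu$, and $m_1$, the algorithm then evaluates $\comp(n^{2-1/(k+1)})$ distances.

\section{Negative Results}

This section shows that the correction is needed, by answering two questions. \textbf{RQ1}. Does Eq.~\eqref{eq:claim} hold at least for uniform random samples? \textbf{RQ2}. Can the window in Proposition~\ref{prop:main} be made smaller in order if a fixed ratio $\alpha>1$ is tolerated? Both answers are negative.

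\subsection{Failure of the claimed bound on uniform samples}

The first example has features in $[0,1]$ and binary labels, with all coordinates uniform and independent.

\begin{proposition}\label{prop:iid}
Fix $k\geqslant2$, $g\geqslant2$, $\alpha\geqslant1$, and $m_1\geqslant1$. Draw $n$ instances independently and uniformly from $[0,1]^k\times\{1,2\}$, and assign them independently and uniformly to $g$ groups. Take $m_2=\lceil n^{2/5}\rceil$, and let $\mu$ be $\mu_*$ or any smaller positive number. As $n\to\infty$, in probability over $S$,
\[
1-\beta^{m_1}\to1\,,\quad\text{whereas}\quad\PP(\hat d\leqslant\alpha d\mid S)\to0\,.
\]
\end{proposition}

\begin{proof}
We first bound $d$ and $\mu_*$. Partition $[0,1]^k$ into cubes of side $h=1/\lfloor(n/\ln^2n)^{1/k}\rfloor$, so that $nh^k\sim\ln^2n$. The number of instances with a given cube, label, and group is binomial with mean $nh^k/(2g)$. By Chernoff's bound it lies outside $[1,nh^k]$ with probability $e^{-\Omega(\ln^2n)}$. There are $\comp(n)$ such counts, so with probability tending to one they all lie in this range.

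On that event $d\leqslant\sqrt k\,h$. For a ball of radius $r\geqslant d$, its projection onto the feature space meets at most
\[
(2r/h+2)^k\leqslant(2\sqrt k+2)^k(r/d)^{k+1}
\]
cubes, each holding at most $2gnh^k$ instances. Thus $\mu_*=\comp(\ln^2n)$. Since $\mu R=\mu^{k/(k+1)}(\mu+n)^{1/(k+1)}$ and $k\geqslant2$, we get $|\beta|=\comp(n^{1/3-2/5}\ln^2n)\to0$.

Next, condition on one of the directions $\bw$ and on the first instance, which serves as the anchor. Almost surely its feature vector $\bm u$ is interior to $[0,1]^k$ and the feature part $\bw'$ of $\bw$ is non-zero. Rescale $\bw$ so that $\|\bw'\|=1$, which preserves the sorted order. Put $\delta=n^{-0.55}$ and $\varepsilon=\alpha\sqrt k\,h$. For large $n$ we have $\varepsilon<1$, and each of the two sets
\[
\{\bm x\in[0,1]^k \mid 0<\pm\langle\bw',\bm x-\bm u\rangle<\delta\}
\]
has volume at least $c\delta$, where $c>0$ does not depend on $n$. In each set, the number of foreign instances with the anchor's label is binomial with mean $\Omega(n^{0.45})$. By Chebyshev's inequality, both numbers exceed $m_2$ with probability tending to one. Every examined point then has its projection within $\delta$ of the anchor's.

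If such a point is also within distance $\varepsilon$ of the anchor, it has the same label. Its features then lie in a fixed box around $\bm u$, aligned with $\bw'$, of volume $2\delta(2\varepsilon)^{k-1}$. The expected number of other instances in this box is
\[
\comp\Big(n^{0.45}\big(\tfrac{\ln^2n}{n}\big)^{\frac{k-1}k}\Big)=\comp(n^{-0.05}\ln n)\to0\,.
\]
Hence $\PP(\hat r_1(\bw)\leqslant\varepsilon)\to0$ under the conditioning, and also unconditionally by dominated convergence. A union bound over the $2m_1$ directions gives $\PP(\hat d\leqslant\varepsilon)\to0$. As $\alpha d\leqslant\varepsilon$ with probability tending to one, $\PP(\hat d\leqslant\alpha d)\to0$. Markov's inequality gives the statement conditional on $S$.
\end{proof}

\subsection{Necessary size of the hyperparameters $m_1$ and $m_2$}

The second example is evenly spread in all $k+1$ coordinates and has bounded scaled density. A translation makes its label coordinate a positive integer.

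\begin{proposition}\label{prop:grid}
Let $L$ be a positive integer. Split $S=\{-3L,\dots,3L\}^{k+1}$ into two groups by the parity of the coordinate sum. Then $d=1$ and $\mu_*\leqslant3^{k+1}$, and for $1\leqslant\alpha\leqslant L$,
\begin{equation}\label{eq:lower}
\PP(\hat d\leqslant\alpha d)\leqslant C_k\,\alpha^{k+1}\,\frac{m_1m_2}{n^{k/(k+1)}}\,,
\end{equation}
where $C_k$ depends only on $k$.
\end{proposition}

\begin{proof}
Every $r_i$ equals $1$, and a ball of radius $r\geqslant1$ holds at most $(2r+1)^{k+1}\leqslant(3r)^{k+1}$ lattice points. This proves the first two assertions.

Put $\ell=2L\sqrt{k+1}$ and $\delta=2\ell m_2/L^{k+1}$. Since $n\leqslant(7L)^{k+1}$, we have $\delta=\comp_k(m_2n^{-k/(k+1)})$. We may therefore assume $\delta\leqslant1$, as Eq.~\eqref{eq:lower} is otherwise trivial for large $C_k$.

Fix a unit vector $\bw$ for which all projections of $S$ are distinct, as holds almost surely. The set $\{0,2,\dots,2L\}^{k+1}$ has more than $L^{k+1}$ points and projects into an interval of length $\ell$. Cover that interval by at most $2\ell/\delta=L^{k+1}/m_2$ half-open intervals of length $\delta$. One of them receives more than $m_2$ points. Subtracting the lowest of these from the others gives $m_2$ distinct vectors $\bz$, with even coordinates in $[-2L,2L]$, such that $0<\langle\bw,\bz\rangle<\delta$.

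Take the origin as the anchor, and let $\bv$ be a foreign point with $\|\bv\|\leqslant\alpha$. If $\langle\bw,\bv\rangle\geqslant\delta$, the $m_2$ points $\bv-\bz$ belong to $S$, are foreign to the anchor, and project strictly between the anchor and $\bv$. So $\bv$ is not examined. If $\langle\bw,\bv\rangle\leqslant-\delta$, the points $\bv+\bz$ give the same conclusion.

Thus $\hat d\leqslant\alpha$ forces $|\langle\bw,\bv\rangle|<\delta$ for one of the $2m_1$ directions and one of at most $(3\alpha)^{k+1}$ vectors $\bv$, all of length at least $1$. Each such event has probability $\comp_k(\delta)$, because a coordinate of a uniform unit vector has bounded density near zero. A union bound gives Eq.~\eqref{eq:lower}.
\end{proof}

For fixed $k$, $\alpha$, and $m_1$, success with probability $1/2$ on this grid requires $m_2=\Omega(n^{k/(k+1)})$. Proposition~\ref{prop:main}(i), with $\rho=3L\sqrt{k+1}$, shows that this order suffices. For $k\geqslant2$, the choice $m_2=\lceil\sqrt n\rceil$ gives a second counterexample to Eq.~\eqref{eq:claim}.

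The dependence on $\alpha$ in Eq.~\eqref{eq:claim} fails even for $k=1$. Take the grid with $L=1$, and let $m_2=1$ and $\alpha=R$, so that $\beta=0$ and success is claimed to be certain. Here $n=49$ and $\mu_*\geqslant5$, so $R<\sqrt{13}$. With positive probability, all directions are close to the diagonals but not parallel to them. The origin then examines only end points of the neighbouring diagonals, such as $(3,-2)$, and so $\hat d\geqslant\sqrt{13}>\alpha d$.

\subsection{Discussion and limitations}

Two steps of the proof in \cite{BLX} are unjustified. First, the probability that a point at distance $r$ overtakes the nearest neighbour is multiplied by a ratio of sphere areas proportional to $(d/r)^{k-1}$. That event involves only two vectors, and the component of $\bw$ in their plane has a uniform direction in every ambient dimension. No such factor arises, and inserting it is what turns $R^k$ into $R$. Second, the proof follows only an anchor that attains $d$, although an overestimate at any anchor can increase $\hat d$. Lemma~\ref{lem:slab} avoids both steps.

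Our results have limits of their own. The bound in Eq.~\eqref{eq:main2} is informative only when $n/\mu>(3k+3)^{k+1}$, and Propositions~\ref{prop:iid} and~\ref{prop:grid} address large $n$ in fixed dimension. They neither explain nor contradict the accuracy observed on the benchmark datasets of \cite{BLX}. We have not optimised the constants, the dependence on $k$ and $\alpha$, or the factor $\Lambda$ for $k=1$. Finally, the lower bounds apply to \AD{} and say nothing about other ways of computing the same distances.

\section{Conclusion}

In this paper, we have shown that the guarantee stated for \AD{} in \cite{BLX} fails on evenly distributed data, and we have replaced it by one with a short proof. A missed neighbour forces a heavy slab, and bounded density limits the mass of slabs. For fixed $k\geqslant2$, bounded scaled density, and a fixed number of rounds, windows of order $n^{k/(k+1)}$ give the exact distances with any prescribed probability below one. Windows of smaller order cannot guarantee any fixed approximation ratio.

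\end{document}
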